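# On Optimal Robustness in Convex Risk Minimization for Pattern Recognition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known bounds on the influence function of kernel classifiers grow at least like $1/\lambda$ as the regularization parameter $\lambda$ decreases. We ask how much of this growth is forced by accuracy. Let $\Gamma(\lambda,\alpha)$ be the least gross-error sensitivity, in the supremum norm, of any method whose risk exceeds the minimal regularized risk by at most $\alpha$ for every distribution. For small $\alpha$ we determine $\Gamma$ up to constant factors in two settings.

The first covers a class of convex losses that contains the hinge loss. There $\Gamma\asymp N/\alpha$ for linear and polynomial kernels on $\mathbb R^d$ whose feature space has dimension $N\ge3$. For the Gaussian kernel on a cube in $\mathbb R^d$ and small $\lambda\le\alpha^2$,
$$\Gamma\asymp\alpha^{-1}\big(\log\lambda^{-1}/\log\log\lambda^{-1}\big)^d,$$
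whereas a support vector machine with the same guarantee has sensitivity at least of order $1/\lambda$.

The second covers the least squares loss and every measurable kernel with a separable feature space. There $\Gamma\asymp\min_j(j/\alpha+w_j^2/\lambda)$ whenever this minimum is at least $2/\alpha$, where the $w_j$ are the Kolmogorov widths of the feature map.

**Keywords:** gross-error sensitivity, Hampel's problem, influence function, Kolmogorov width, robustness, support vector machine, uniform stability

## 1. Introduction

A bounded influence function is the first requirement in the infinitesimal approach to robust statistics. The next is that the bound be as small as the desired accuracy permits. In parametric models this is Hampel's optimality problem, see Hampel et al. (1986) and Krasker and Welsch (1982).

Christmann and Steinwart (2004) established the first requirement for classifiers based on convex risk minimization with a bounded kernel. Their bound holds uniformly over all distributions, and for the support vector machine (SVM) it has order $1/\lambda$. They interpreted $1/\lambda$ as a tuning constant like that of Huber's M-estimator. Related bounds are due to Bousquet and Elisseeff (2002) and Christmann and Steinwart (2007). Huber's estimator, however, is optimal for its tuning constant. We ask whether the SVM is optimal too, and what the optimum is.

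We compare all methods that satisfy the risk bound of the regularized risk minimizer up to a tolerance $\alpha$. Our main result, Theorem 4, concerns an arbitrary $N$-dimensional function space, a coercive convex penalty, and the convex losses of Section 2. It attains sensitivity $O(N/\alpha)$ with no logarithmic factor, no bound on the functions, and no assumption on the distribution. With a matching lower bound, this gives the optimal order for the hinge loss with linear, polynomial and Gaussian kernels, in the ranges stated in Theorem 12. A second construction gives the optimal order for least squares with general kernels.

The closest earlier work is that of Dagan and Feldman (2020). For the classification error and a class of VC dimension $N$, they obtain sensitivity $O(N\log(1/\alpha)/\alpha)$ and a lower bound of order $N/\alpha$. They build a finite net from a subsample and apply exponential weights to it. Chornomaz et al. (2025) use the same scheme against targeted poisoning. We borrow the combination of a subsample with exponential weights, but use convexity in place of a net. Our benchmark is a convex risk, so we do not close their gap for the classification error.

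Another general device is to average a learning rule over subsamples (Shalev-Shwartz et al., 2010). Its sensitivity bound is the subsample size, which is of order $N/\alpha^2$ for the hinge loss. For least squares in finite dimension, the rule of Forster and Warmuth (2002) already gives $N/\alpha$ in this way. Our contribution for that loss is the formula for general kernels.

Sections 2 and 3 fix the setting. Section 4 contains the two constructions and Section 5 the lower bound. Section 6 treats specific kernels, and Section 7 concludes. The proofs are in the Appendix.

## 2. Convex Risk Minimization

Let $X$ be a measurable space and $Y=\{-1,+1\}$. Let $H$ be the separable reproducing kernel Hilbert space of a measurable kernel $k$ on $X$, with feature map $\Phi$. The kernel may be unbounded. We write
$$\mathcal R_P(f)=\int\varphi(yf(x))\,dP(x,y),\qquad \mathcal R^{reg}_{P,\lambda}(f)=\lambda\|f\|_H^2+\mathcal R_P(f),\qquad\lambda>0 .$$
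For a bounded kernel, $f_{P,\lambda}$ denotes the minimizer of $\mathcal R^{reg}_{P,\lambda}$. We work without an unpenalized offset.

Throughout, $\varphi:\mathbb R\to[0,\infty)$ is convex with $\varphi(0)=1$ and $\varphi(1)=0$. Let $G\ge1$ be the absolute value of its right derivative at $-1$. The hinge loss has $G=1$. The least squares, modified least squares and modified Huber losses have $G=4$.

Let $[u]=\max\{-1,\min\{u,1\}\}$ and
$$\psi(u)=\varphi([u])+G(-1-u)_+ .$$
This function is convex, nonincreasing and $G$-Lipschitz. Moreover
$$\varphi([u])\le\psi(u)\le\varphi(u),\qquad\varphi(-1)\le2G .\tag{1}$$

## 3. Robustness

A *method* $T$ assigns a measurable function $T(P):X\to\mathbb R$ to each distribution $P$ on $X\times Y$. We do not require $T(P)\in H$, and we measure influence on the predictions. Let $\Delta_z$ be the Dirac measure at $z$, and let $\|\mu\|_{\mathcal M}=|\mu|(X\times Y)$.

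**Definition 1 (Influence function and sensitivity)** *The influence function $IF(z;T,P)$ is the pointwise limit as $\varepsilon\downarrow0$, if it exists, of*
$$\varepsilon^{-1}\big(T((1-\varepsilon)P+\varepsilon\Delta_z)-T(P)\big).$$
*The gross-error sensitivity $\gamma(T)$ is the supremum of the $\|\cdot\|_\infty$-norm of this quotient over all $P$, $z$ and $\varepsilon\in(0,1]$.*

Thus $\gamma(T)$ bounds both the influence function and Tukey's sensitivity curve. Our upper bounds have the stronger form $\|T(P)-T(Q)\|_\infty\le L\|P-Q\|_{\mathcal M}$. This gives $\gamma(T)\le2L$, and a maxbias of at most $2L\varepsilon$ under $\varepsilon$-contamination.

**Definition 2 (Optimal sensitivity)** *A method is $(\lambda,\alpha)$-accurate if*
$$\mathcal R_P(T(P))\le\inf_{f\in H}\mathcal R^{reg}_{P,\lambda}(f)+\alpha\qquad\text{for all }P .$$
*The infimum of $\gamma(T)$ over these methods is denoted by $\Gamma(\lambda,\alpha)$.*

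**Definition 3 (Widths)** *With $E$ ranging over subspaces of $H$, put*
$$w_j=\inf_{\dim E\le j}\ \sup_{x\in X}\operatorname{dist}(\Phi(x),E),\qquad M(\lambda,\alpha)=\min_{j\ge0}\Big(\frac j\alpha+\frac{w_j^2}\lambda\Big).$$

Infinite values are allowed. The term $j=0$ equals $\sup_xk(x,x)/\lambda$, which is the order of the bound of Christmann and Steinwart (2004) for the SVM.

## 4. Two Methods with Bounded Influence

Let $F$ be a linear space of measurable functions on $X$ of dimension $N\ge1$. Let $\Omega:F\to[0,\infty)$ be convex and tend to infinity at infinity. Fix $m>0$ and put
$$b=\min\{\psi,16G\},\qquad v=(\psi-32G)_+/24 .$$
Define $a$ and $c$ by $\psi(-a)=8G$ and $\psi(-c)=64G$. By (1), $7\le a\le9$ and $c\ge63$.

The first method has three steps.

1. Draw a Poisson process $U$ on $X\times Y$ with intensity $24mP$.
2. Given $U$, draw $f\in F$ with Lebesgue density proportional to $e^{-J(f)}$, where
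$$J(f)=m\Omega(f)+m\int b(yf(x))\,dP+\sum_{(x,y)\in U}v(yf(x)).\tag{2}$$
3. With probabilities taken over both $U$ and $f$, put
$$s_y(x)=\Pr(yf(x)>a),\qquad p_y(x)=\Pr(yf(x)>c),\qquad r_y=\min\{p_{-y},(s_y-s_{-y})_+\},$$
and return
$$T_m(P)(x)=\mathbb E\big([f(x)]\big)+2r_{+1}(x)-2r_{-1}(x).\tag{3}$$

In (2), the whole distribution enters through a bounded loss, and very large losses enter only through the subsample. Formula (3) averages the clipped votes $[f(x)]$ after moving mass $r_y$ from $-y$ to $y$. Extreme votes are therefore reversed when they are clearly outnumbered. The method is deterministic and takes values in $[-1,1]$.

**Theorem 4** *The influence function of $T_m$ exists for all $P$ and $z$. For all distributions $P$ and $Q$,*
$$\|T_m(P)-T_m(Q)\|_\infty\le320\,Gm\,\|P-Q\|_{\mathcal M},$$
$$\mathcal R_P(T_m(P))\le\inf_{f\in F}\Big(\Omega(f)+\int\psi(yf(x))\,dP\Big)+\frac{12\,GN}m .$$

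**Remark 5** *The constants do not depend on $\Omega$. For a kernel method, take $\Omega=\lambda\|\cdot\|_H^2$ and $F\subset H$ with $\sup_x\operatorname{dist}(\Phi(x),F)\le\alpha\sqrt\lambda/(2G)$. Only functions with $\|f\|_H\le\lambda^{-1/2}$ matter in Definition 2. Projecting such a function onto $F$ changes its $\psi$-risk by at most $\alpha/2$ and does not increase its norm. The choice $m=24GN/\alpha$ therefore gives $\Gamma(\lambda,\alpha)\le CG^2N/\alpha$ with an absolute constant $C$.*

The second method applies to every kernel and solves only convex programs. Fix an integer $m\ge1$ and let $\tau=2\lambda m$. For inputs $V=(x_1,\dots,x_n)$, let $q\in[0,\infty)^n$ maximize
$$\log\det\Big(I+\tau^{-1}\sum_iq_i\,\Phi(x_i)\otimes\Phi(x_i)\Big)-\sum_iq_i .\tag{4}$$
This is a regularized D-optimal design problem (Kiefer and Wolfowitz, 1960). Define
$$C_V=\sum_iq_i\,\Phi(x_i)\otimes\Phi(x_i),\qquad\ell_V(x)=\langle\Phi(x),(\tau+C_V)^{-1}\Phi(x)\rangle,\qquad X_V=\{\ell_V\le2\}.$$
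Let $f_{P,V}$ minimize over $H$ the objective
$$\lambda\|f\|_H^2+\frac1{2m}\sum_iq_if(x_i)^2+\int_{X_V\times Y}\psi(yf(x))\,dP .\tag{5}$$
With $V\sim P_X^m$, put $\tilde T_m(P)(x)=\mathbb E\big(1_{X_V}(x)[f_{P,V}(x)]\big)$.

**Theorem 6** *For all $P$ and $Q$,*
$$\|\tilde T_m(P)-\tilde T_m(Q)\|_\infty\le(2G+1)m\,\|P-Q\|_{\mathcal M}.$$
*For every $f\in H$ and every finite-dimensional subspace $E\subset H$,*
$$\mathcal R_P(\tilde T_m(P))\le\lambda\|f\|_H^2+\int\Big(\psi(yf(x))+(|f(x)|-1)_+^2\Big)dP+6\delta,$$
*where $\delta=\dim E/m+P_X\{x:\operatorname{dist}^2(\Phi(x),E)>\lambda m\}$.*

**Remark 7** *For least squares the integrand equals $(1-yf(x))^2$, so the right side is $\mathcal R^{reg}_{P,\lambda}(f)+6\delta$. For the other losses it is at most this value when $|f|\le1$ holds $P_X$-almost surely. The method does not need to know $E$.*

**Remark 8** *Both theorems apply to the empirical distribution $P_n$ of an i.i.d. sample. Replacing one observation changes $T_m(P_n)$ by at most $\beta=640\,Gm/n$. The expected gap between risk and empirical risk is then at most $G\beta$ (Bousquet and Elisseeff, 2002). For $m=\sqrt{Nn}$, both $\beta$ and the expected excess over $\inf_F(\Omega+\mathcal R_P)$ are $O(G^2\sqrt{N/n})$.*

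## 5. Bounds Valid for All Methods

**Theorem 9** *If $0<\alpha\le1/16$ and $M(\lambda,\alpha)\ge2/\alpha$, then*
$$\Gamma(\lambda,\alpha)\ge\frac{M(\lambda,\alpha)}{32\,G}.$$

**Corollary 10** *Under the same assumptions, the least squares loss satisfies*
$$M(\lambda,\alpha)/128\le\Gamma(\lambda,\alpha)\le126\,M(\lambda,\alpha).$$

**Remark 11** *The lower bound extends to learning rules. Suppose that a rule on samples of size $n$ changes by at most $\beta$ in the supremum norm when one observation is replaced. Suppose also that it satisfies the inequality of Definition 2 in expectation. Its mean under $P^n$ is then a $(\lambda,\alpha)$-accurate method, by Jensen's inequality. Coupling the samples shows that this method has sensitivity at most $n\beta$. Hence $n\beta\ge\Gamma(\lambda,\alpha)$.*

## 6. Results for Specific Kernels

**Theorem 12** *Let $0<\alpha\le1/16$.*

*(i) Let $k(x,x')=\langle x,x'\rangle$ or $k(x,x')=(1+\langle x,x'\rangle)^l$ on $X=\mathbb R^d$, with $N=\dim H\ge3$. For every $\lambda>0$,*
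$$\Gamma(\lambda,\alpha)\asymp N/\alpha,$$
*with constants depending only on $G$.*

*(ii) Let $k(x,x')=e^{-\kappa\|x-x'\|^2}$ on $X=[0,1]^d$. For $\lambda\le\min\{\alpha^2,\lambda_0\}$,*
$$\Gamma(\lambda,\alpha)\asymp\frac1\alpha\Big(\frac{\log(1/\lambda)}{\log\log(1/\lambda)}\Big)^d .$$
*Here $\lambda_0>0$ and the constants depend only on $G$, $d$ and $\kappa$.*

*(iii) Let $H$ be the Sobolev space of integer order $s>d/2$ on $[0,1]^d$, and let the loss be least squares. If $\alpha/\lambda$ is sufficiently large, then*
$$\Gamma(\lambda,\alpha)\asymp\alpha^{-1}(\alpha/\lambda)^{d/(2s)}.$$
*The constants and the threshold depend only on $H$.*

The regularized risk minimizer cannot reach the order in (ii) by clipping or by a different choice of its parameter.

**Theorem 13** *Let $k$ be as in Theorem 12(ii), let $\alpha\le1/4$, and let $\lambda$ be sufficiently small. Suppose that $P\mapsto f_{P,\lambda'}$ or $P\mapsto[f_{P,\lambda'}]$ is $(\lambda,\alpha)$-accurate for some $\lambda'>0$. Then its sensitivity is at least $w_1^2/(64G^3\lambda)$, and $w_1>0$.*

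## 7. Concluding Remarks

For the Gaussian kernel and a fixed small tolerance, the best sensitivity is polylogarithmic in $1/\lambda$, while that of the SVM has order $1/\lambda$. For linear and polynomial kernels, the best sensitivity is finite and its order does not depend on $\lambda$, although these kernels are unbounded. In these cases the loss of robustness as $\lambda\to0$ is due largely or entirely to the estimator, and not to the accuracy demanded of it.

Three questions remain open here. We have not proved $\Gamma\asymp M$ for the hinge loss with an arbitrary kernel, since Theorem 6 then has the additional term $(|f|-1)_+^2$. The logistic and AdaBoost losses have no zero and are not covered. Finally, we do not know whether (3) can be evaluated in polynomial time.

## Appendix A. Mathematical Background

**(A1)** Let $V$ be a Poisson process with finite intensity $\nu$. Its restrictions to disjoint sets are independent, and
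$$\mathbb E\,t^{V(A)}=e^{(t-1)\nu(A)},\qquad\mathbb E\binom{V(A)}l=\frac{\nu(A)^l}{l!}.$$
Mecke's formula states that $\mathbb E\sum_{z\in V}h(z,V\setminus z)=\int\mathbb E\,h(z,V)\,d\nu(z)$ for measurable $h\ge0$. See Last and Penrose (2017).

**(A2)** If $K\subset\mathbb R^N\times\mathbb R^n$ is convex with bounded sections $K_t\subset\mathbb R^N$, then $t\mapsto\operatorname{vol}K_t$ is log-concave. This follows from the Brunn–Minkowski inequality.

**(A3)** Let $g_0$ be fixed and let $g$ range over an $N$-dimensional function space. The sets $\{g_0+g>0\}$ have VC dimension at most $N$ (Dudley, 1999). By Sauer's lemma, they have at most $\sum_{l\le N}\binom nl$ traces on $n$ points.

**(A4)** Let $C=\sum_iq_ie_i\otimes e_i$ with $q_i\ge0$. Adding $t\,e\otimes e$ to $C$ multiplies $\det(I+C/\tau)$ by $1+t\langle e,(\tau+C)^{-1}e\rangle$. For every finite-dimensional subspace $E$,
$$\operatorname{tr}C(\tau+C)^{-1}\le\dim E+\tau^{-1}\sum_iq_i\operatorname{dist}^2(e_i,E).$$
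To see this, compute the trace in a basis adapted to $E$. Bound the operator by $I$ on $E$ and by $C/\tau$ on $E^\perp$.

Suprema over $F$ of jointly measurable functions are measurable for the completed probability space, and we interpret them in this way.

## Appendix B. Proofs of the Theorems

For $f\in F$ put
$$A_f=\{(x,y):yf(x)<-c\},\qquad S_f=\{(x,y):|f(x)|>a\}.$$
Fix a norm on $F$ and a radius $\rho>0$. For a finite collection $V$ of points of $X\times Y$, let
$$K(V)=\{g\in F:\|g\|\le\rho,\ |g(x)|\le a\text{ for all }(x,y)\in V\}.$$
This is a symmetric convex body.

**Lemma 14** *Let $V$ be Poisson with finite intensity $\nu$, and let $g$ be uniform on $K(V)$. Then $\mathbb E\,\nu(S_g)\le N$.*

**Proof.** Fix $V$, with inputs $x_1,\dots,x_n$. Let $\pi_i(t)$ be the probability of $|g(x_i)|>t$ when $g$ is uniform on the body defined without the $i$-th point. By Mecke's formula it suffices to prove $\sum_i\pi_i(a)\le N$.

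For $t\in[0,\infty)^n$ let
$$\Lambda(t)=\log\operatorname{vol}\{g:\|g\|\le\rho,\ |g(x_i)|\le a(1+t_i)\text{ for all }i\}.$$
This function is concave by (A2). Scaling gives $\Lambda(\varepsilon,\dots,\varepsilon)-\Lambda(0)\le N\log(1+\varepsilon)$. Directional derivatives of a concave function are superadditive, so the right derivatives satisfy $\sum_i\partial_i\Lambda(0)\le N$.

Suppose that $\pi:=\pi_i(a)>0$. Then $\pi_i(0)=1$, and $\pi<1$ because $K(V)$ has positive volume. By symmetry and (A2), $\pi_i$ is log-concave on $[0,\infty)$. Hence $\pi_i(a(1+\varepsilon))\le\pi^{1+\varepsilon}$, and
$$\partial_i\Lambda(0)\ge\frac d{d\varepsilon}\Big|_{\varepsilon=0}\log\frac{1-\pi^{1+\varepsilon}}{1-\pi}=\frac{\pi\log(1/\pi)}{1-\pi}\ge\pi .$$
The inequality $\partial_i\Lambda(0)\ge\pi$ is trivial if $\pi=0$. Summing over $i$ completes the proof. ∎

The next lemma replaces the $\varepsilon$-net theorem. Charging $f$ for the set $S_f$ removes the usual logarithm. The proof combines the sampling argument of Clarkson and Shor (1989) with a volume estimate and classical symmetrization.

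**Lemma 15** *Let $\nu$ be a finite measure on $X\times Y$, and let $U$ be Poisson with intensity $24\nu$. Then*
$$\mathbb E\sup_{f\in F}\big(6\nu(A_f)-\nu(S_f)-U(A_f)\big)\le7N .$$

**Proof.** By monotone convergence we may restrict to $\|f\|\le\rho$. Independently of $U$, draw a Poisson process $V$ with intensity $\nu/2$ and then $h$ uniformly from $K(V)$. Put $D=S_h$ and
$$\Xi(f)=12\nu(A_f\cap D)-(\log2)\,U(A_f\cap D)-\nu(D)/2 .$$

*An upper bound for fixed $D$.* Let $U'$ be an independent copy of $U$. By (A1),
$$\mathbb E_U\sup_fe^{\Xi(f)}\le e^{-\nu(D)/2}\;\mathbb E_{U,U'}\sup_f\,(3/2)^{U'(A_f\cap D)}(1/2)^{U(A_f\cap D)}.$$
Given $U+U'$, each point belongs to $U$ or to $U'$ according to a fair coin. For each fixed trace of $A_f$, the last product therefore has conditional mean one. Bounding the supremum by the sum over traces and using (A1) and (A3), we obtain
$$\mathbb E_U\sup_fe^{\Xi(f)}\le e^{-\nu(D)/2}\sum_{l\le N}\frac{(48\nu(D))^l}{l!}\le96^N .\tag{6}$$

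*A lower bound for fixed $U$ and $f$.* The event $V(S_f)=0$ has probability $e^{-\nu(S_f)/2}$. On this event $f\in K(V)$. The set $(f+K(V))/2$ is then contained in $K(V)$, and it contains $h$ with probability $2^{-N}$.

Condition on both events. Then $V$ is Poisson with intensity $\nu/2$ restricted to the complement of $S_f$. Moreover $h=(f+g)/2$ with $g$ uniform on $K(V)$.

On $A_f$ we have $|f|>2a$, so at each point one of $|f\pm g|/2$ exceeds $a$. Since $g$ is symmetric, the conditional mean of $\nu(A_f\cap D)$ is at least $\nu(A_f)/2$. Also $D\subset S_f\cup S_g$. By Lemma 14, the conditional mean of $\nu(D)/2$ is at most $\nu(S_f)/2+N$. Jensen's inequality now gives
$$\log\mathbb E_{V,h}\,e^{\Xi(f)}\ge6\nu(A_f)-\nu(S_f)-U(A_f)-N(1+\log2).$$

Take the supremum over $f$ and the expectation over $U$. By Jensen's inequality and (6), the quantity in the lemma is at most $N(1+\log192)\le7N$. ∎

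**PROOF OF THEOREM 4.** Since $\Omega$ grows at least linearly, $e^{-J}$ is integrable.

*Step 1: sensitivity.* The Poisson processes for $P$ and $Q$ can be coupled so that they differ with probability at most $24m\|P-Q\|_{\mathcal M}$. For fixed $U$, the two potentials (2) differ by at most $16Gm\|P-Q\|_{\mathcal M}$. Interpolate linearly between them. The derivative of the probability of an event is, up to sign, the covariance of its indicator with this difference. It is thus at most $8Gm\|P-Q\|_{\mathcal M}$ in absolute value.

Hence the probability of any event concerning $f$ changes by at most $\eta=32Gm\|P-Q\|_{\mathcal M}$. The mean in (3) and each $r_y$ change by at most $2\eta$. So $T_m$ changes by at most $10\eta$.

Now let $P_\varepsilon=(1-\varepsilon)P+\varepsilon\Delta_z$. The distribution of the number $n$ of points of $U$ does not depend on $\varepsilon$. Given $n$, the points have law $P_\varepsilon^n$, which is polynomial in $\varepsilon$. The potential is affine in $\varepsilon$ with bounded slope. The conditional mean of a bounded function of $f$ is therefore differentiable in $\varepsilon$, with derivative $O(n+m)$. We may sum these derivatives against the Poisson weights. Minima and positive parts preserve right differentiability, so the influence function exists.

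*Step 2: contraction towards a competitor.* Fix $f^*\in F$ with finite $\psi$-risk, and let $f'=\frac78f^*+\frac18f$. Given $U$, a change of variables shows that $\mathbb E\,e^{J(f)-J(f')}=8^N$. Therefore
$$\mathbb E\big(J(f)-J(f')\big)\le N\log8 .\tag{7}$$
Contractions of this kind are familiar from exponential weights, see Blum and Kalai (1999).

Write $u,u',u^*$ for $yf(x),yf'(x),yf^*(x)$. Define
$$e(u)=\begin{cases}\psi(u),&u\ge-a,\\8G,&-c\le u<-a,\\0,&u<-c.\end{cases}$$
We claim that
$$\tfrac87\big(b(u)-b(u')\big)-24v(u^*)\ge e(u)-\psi(u^*).\tag{8}$$

Suppose first that $\psi(u^*)\ge32G$. Then $24v(u^*)=\psi(u^*)-32G$ and $\frac87b(u')\le32G$. Since $b\ge e$, (8) follows.

Otherwise $v(u^*)=0$, and convexity gives $b(u')\le\frac78\psi(u^*)+\frac18\psi(u)$. There are three cases.

- If $\psi(u)\le16G$, the left side of (8) is at least $\psi(u)-\psi(u^*)$.
- If $16G<\psi(u)\le64G$, it is at least $8G-\psi(u^*)$.
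- If $\psi(u)>64G$, then $b(u)=16G\ge b(u')$, so it is nonnegative.

This proves (8).

Convexity also gives
$$\tfrac87\big(\Omega(f)-\Omega(f')\big)\ge-\Omega(f^*),\qquad\tfrac87\big(v(u)-v(u')\big)\ge v(u)-v(u^*).$$
Furthermore, $\mathbb E\sum_Uv(u^*)=24m\int v(u^*)\,dP$, and $v(u)\ge4G/3$ on $A_f$. Inserting these facts and (8) into (7) yields
$$m\int\mathbb E\,e(u)\,dP+\frac{4G}3\,\mathbb E\,U(A_f)\le m\Big(\Omega(f^*)+\int\psi(u^*)\,dP\Big)+\frac87N\log8 .\tag{9}$$

*Step 3: the votes.* Inequality (9) does not control the loss of votes with $u<-c$. This is the purpose of the correction in (3). Voting is also used to remove logarithms in realizable PAC learning, see Hanneke (2016).

Fix $(x,y)$ and put
$$p=p_{-y}(x)=\Pr(u<-c),\qquad q=s_{-y}(x)-p=\Pr(-c\le u<-a).$$
Jensen's inequality for the corrected votes, together with (1), gives
$$\varphi(yT_m(P)(x))\le\mathbb E\big(\psi(u)1_{\{u\ge-a\}}\big)+2G\,(p+q-r_y+r_{-y}).$$

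Let $Z_0=\{(x,y):s_y(x)<2s_{-y}(x)\}$. Outside $Z_0$ we have $r_y=p$ and $r_{-y}=0$. On $Z_0$ we use $r_{-y}\le p+q$. Since $\mathbb E\,e(u)$ contains the term $8Gq$, it follows that
$$\varphi(yT_m(P)(x))\le\mathbb E\,e(u)+4G(p-q)1_{Z_0}.\tag{10}$$
On $Z_0$ we have $\Pr(|f(x)|>a)=s_y+s_{-y}\le3(p+q)$. Consequently
$$p-q\le\tfrac13\big(6p-\Pr(|f(x)|>a)\big).$$

The set $Z_0$ is not random. We may therefore apply Lemma 15 to the restriction $\nu$ of $mP$ to $Z_0$ and to the points of $U$ in $Z_0$. This gives
$$m\int_{Z_0}(p-q)\,dP\le\tfrac13\,\mathbb E\big(6\nu(A_f)-\nu(S_f)\big)\le\tfrac13\big(7N+\mathbb E\,U(A_f)\big).$$
Integrate (10) and use (9). The terms containing $U(A_f)$ cancel, and the remainder is
$$\tfrac87N\log8+\tfrac{28}3GN\le12GN .$$
Dividing by $m$ proves the risk bound. ∎

For Theorem 6 we need a leave-one-out property of the design. It is a weighted form of the familiar count of support points, compare Gärtner and Welzl (2001).

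**Lemma 16** *The operator $C_V$ and the number $\sigma_V=\sum_iq_i$ are uniquely determined by $V$, and $q_i<1$ for all $i$. For every finite-dimensional $E$,*
$$\sigma_V\le2\dim E+2\,\#\{i:\operatorname{dist}^2(\Phi(x_i),E)>\tau/2\}.$$
*At most $2\sigma_V$ indices $i$ satisfy $\ell_{V\setminus i}(x_i)>2$.*

**Proof.** The objective (4) tends to $-\infty$ at infinity, so a maximizer exists. Strict concavity of $\log\det$ shows that $C_V$ is unique, and then so is $\sigma_V$.

If $q_i>0$, optimality gives $\ell_V(x_i)=1$. Removing the $i$-th term then multiplies the determinant by $1-q_i$, so $q_i<1$. It also follows that
$$\sigma_V=\sum_iq_i\ell_V(x_i)=\operatorname{tr}C_V(\tau+C_V)^{-1}.$$
Enlarge $E$ by the feature vectors at squared distance greater than $\tau/2$, and call the result $E'$. By (A4), $\sigma_V\le\dim E'+\sigma_V/2$. This is the stated bound.

Let $\Theta(V)$ be the maximum of (4), and suppose that $\ell_{V\setminus i}(x_i)>2$. Adding $x_i$ with weight $1/2$ to the design of $V\setminus i$ gives
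$$\Theta(V)-\Theta(V\setminus i)>\log2-1/2 .$$
Deleting $x_i$ from the design of $V$ gives
$$\Theta(V)-\Theta(V\setminus i)\le-\log(1-q_i)-q_i .$$
The right side is increasing in $q_i$, so $q_i>1/2$. ∎

**PROOF OF THEOREM 6.** By uniqueness and compactness of $[0,1]^m$, the operator $C_V$ depends continuously on the feature vectors. The unique minimizer of (5) is therefore measurable in $V$.

The penalty in (5) is $\Omega_V(f)=\langle f,(\tau+C_V)f\rangle/(2m)$. By the Cauchy–Schwarz inequality,
$$f(x)^2\le4m\,\Omega_V(f)\qquad(x\in X_V).$$
Fix $V$, and let $h=f_{P,V}-f_{Q,V}$ and $\eta=\sup_{X_V}|h|$. We use the strong convexity argument of Bousquet and Elisseeff (2002). Adding the two optimality inequalities gives
$$\frac{\eta^2}{2m}\le2\Omega_V(h)\le G\eta\,\|P-Q\|_{\mathcal M}.$$
Thus $\eta\le2Gm\|P-Q\|_{\mathcal M}$. The laws of $V$ differ by at most $m\|P-Q\|_{\mathcal M}$ in norm, and the averaged functions are bounded by one. This proves the first assertion.

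By Jensen's inequality, (1) and the minimality of $f_{P,V}$,
$$\mathcal R_P(\tilde T_m(P))\le\mathbb E\,P_X(X\setminus X_V)+\mathbb E\,\Omega_V(f)+\int\psi(yf(x))\,dP .$$
Apply Lemma 16 to $m+1$ independent inputs, keeping $\tau$ fixed. Exchangeability bounds the first term by $4\delta$. Since $t^2\le2+2(|t|-1)_+^2$ and $q_i<1$,
$$\mathbb E\,\Omega_V(f)\le\lambda\|f\|_H^2+\frac{\mathbb E\,\sigma_V}m+\int(|f|-1)_+^2\,dP_X .$$
Finally, Lemma 16 gives $\mathbb E\,\sigma_V/m\le2\delta$. ∎

**Lemma 17** *Let $T$ be $(\lambda,\alpha)$-accurate with $\alpha\ge0$ and $\gamma=\gamma(T)<\infty$. If $j\ge1$, $w_j>0$ and $0<p\le1/j$, then*
$$\alpha\ge j\big(p(1-Gp\gamma)-\lambda/w_j^2\big).$$

**Proof.** Let $0<t<w_j^2$. We first find a finite set $X'\subset X$ whose feature vectors are not all within $\sqrt t$ of any subspace of dimension at most $j$.

If there were none, choose for each finite set a projection of rank at most $j$ that achieves this distance. Let $B$ be a cluster point of these projections in the weak operator topology. Then $0\le B\le I$. The rank of $B$ is at most $j$, because this condition is expressed by the vanishing of finite determinants. Moreover $\langle\Phi(x),(I-B)\Phi(x)\rangle\le t$ for all $x$. The projection onto the range of $B$ dominates $B$, so $w_j^2\le t$. This is a contradiction.

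Choose $x_0,\dots,x_j\in X'$ with maximal Gram determinant. Each $\Phi(x_i)$ has squared distance greater than $t$ from the span of the others, since otherwise an exchange would increase the determinant. Hence there are $h_i\in H$ with $h_i(x_l)=\delta_{il}$ and $\|h_i\|_H^2<1/t$.

For uniformly random signs $\xi_1,\dots,\xi_j$, let
$$P_\xi=p\sum_{i=1}^j\Delta_{(x_i,\xi_i)}+\frac{1-jp}2\big(\Delta_{(x_0,1)}+\Delta_{(x_0,-1)}\big),\qquad f_\xi=\sum_{i=1}^j\xi_ih_i .$$
Then $\mathbb E\,\mathcal R^{reg}_{P_\xi,\lambda}(f_\xi)\le1-jp+\lambda j/t$.

If $\xi$ and $\xi'$ differ in one sign, then $P_\xi$ and $P_{\xi'}$ are $p$-contaminations of a common distribution. The corresponding predictions differ by at most $2p\gamma$. By convexity and the inequality $\varphi(u)\ge1-G|u|$, the mean loss of $T$ at each $x_i$ with $i\ge1$ is at least $1-Gp\gamma$. At $x_0$ it is at least one. Therefore
$$\mathbb E\,\mathcal R_{P_\xi}(T(P_\xi))\ge1-jGp^2\gamma .$$
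Compare the two bounds and let $t\uparrow w_j^2$. ∎

**PROOF OF THEOREM 9.** Write $M=M(\lambda,\alpha)$. Take a finite $M'$ with $1/\alpha\le M'\le M-1/\alpha$, and put
$$j=\lceil\alpha M'/2\rceil,\qquad p=8/M' .$$
Then $jp\le12\alpha\le1$. By the definition of $M$, we have $w_j^2/\lambda\ge M'/2$.

If an accurate method had $\gamma<M'/(16G)$, Lemma 17 would give $\alpha>2j/M'\ge\alpha$. Choose $M'=M/2$ if $M$ is finite, and let $M'\to\infty$ otherwise. ∎

**PROOF OF COROLLARY 10.** The lower bound is Theorem 9 with $G=4$. For the upper bound, let $M<\infty$, let $j$ attain the minimum in Definition 3, and put $m=\lfloor6M\rfloor+1\le7M$.

Since $\lambda m>w_j^2$, some $E$ gives $6\delta\le6j/m\le\alpha$ for every $P$. By Theorem 6 and Remark 7, $\tilde T_m$ is $(\lambda,\alpha)$-accurate and $\gamma(\tilde T_m)\le18m$. ∎

**PROOF OF THEOREM 12.** (i) If $\dim E\le N-2$, then $E^\perp$ contains a nonconstant polynomial, which is unbounded. Thus $w_j=\infty$ for $j\le N-2$, and $M\ge(N-1)/\alpha$. Apply Theorem 9, and Remark 5 with $F=H$.

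The width estimates for (ii) and (iii) are standard, see Pinkus (1985) for the methods. We use the following observation. Suppose that $n$ points admit functions $h_i$ with $h_i(x_l)=\delta_{il}$ and $\|\sum_it_ih_i\|_H\le L\|t\|_2$ for all $t\in\mathbb R^n$. Their Gram matrix then has all eigenvalues at least $L^{-2}$. Summing the squared distances to a subspace gives
$$w_j^2\ge(1-j/n)L^{-2}.\tag{11}$$

(ii) The functions $((2\kappa)^{|\mathbf n|}/\mathbf n!)^{1/2}x^{\mathbf n}e^{-\kappa\|x\|^2}$, indexed by multi-indices $\mathbf n$, form an orthonormal basis of $H$. Keeping those with $|\mathbf n|<r$ gives
$$w_{r^d}^2\le(2\kappa d)^r/r! .$$

For a lower bound, take the grid $\{0,1/r,\dots,1\}^d$. Multiply its tensor Lagrange polynomials by suitable constants and by $e^{-\kappa\|x\|^2}$ to obtain the $h_i$. The polynomials have degree at most $dr$ and coefficients of size $e^{O(r\log r)}$. So (11) holds with $L=e^{O(r\log r)}$.

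Together these bounds give $\log(1/w_j)\asymp j^{1/d}\log j$ for large $j$. Put $N_\lambda=(\log\lambda^{-1}/\log\log\lambda^{-1})^d$. Since $\alpha/\lambda\ge\lambda^{-1/2}$,
$$\alpha M=\min_j\big(j+(\alpha/\lambda)w_j^2\big)\gtrsim N_\lambda .$$
Theorem 9 gives the lower bound. Conversely, some subspace of dimension $O(N_\lambda)$ lies within $\lambda/(2G)\le\alpha\sqrt\lambda/(2G)$ of every $\Phi(x)$. Remark 5 gives the upper bound.

(iii) Divide the cube into $r^d$ congruent cubes. Let $E$ be spanned by the representers of the moments of degree less than $s$ on these cubes. The scaled Poincaré and Sobolev inequalities give $\|f\|_\infty\lesssim r^{d/2-s}\|f\|_H$ for $f\perp E$. Disjoint bumps give (11) with $n=r^d$ and $L\lesssim r^{s-d/2}$.

Hence $w_j^2\asymp j^{1-2s/d}$, and $\alpha M\asymp(\alpha/\lambda)^{d/(2s)}$. Apply Corollary 10. ∎

**PROOF OF THEOREM 13.** Distinct points have linearly independent Gaussian feature vectors, so $w_1>0$. For small $\lambda$, choose $x,x'$ with $\|\Phi(x)-\Phi(x')\|_H^2=16\lambda$, and let $P=(\Delta_{(x,1)}+\Delta_{(x',-1)})/2$.

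The function $(\Phi(x)-\Phi(x'))/(8\lambda)$ has risk zero and regularized risk $1/4$. An accurate method must therefore have risk at most $1/2$ at $P$. On the other hand, $\|f_{P,\lambda'}\|_H^2\le1/\lambda'$. By convexity, the risk of $f_{P,\lambda'}$, clipped or not, is at least $1-2G\sqrt{\lambda/\lambda'}$. It follows that $\lambda'\le16G^2\lambda$.

Both methods are $(\lambda',0)$-accurate. Apply Lemma 17 with $j=1$ and $p=2\lambda'/w_1^2$, which is at most one for small $\lambda$. This gives
$$\gamma\ge\frac{w_1^2}{4G\lambda'}\ge\frac{w_1^2}{64G^3\lambda}.\qquad∎$$
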